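# Limits of non-quadratic storage functions for verifying dissipativity from noisy input-state data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard tests for dissipativity from noisy input-state data search for one quadratic storage function that is common to a matrix ellipsoid of systems. We study how much larger the radius of this ellipsoid can be if the common storage function need not be quadratic. For data of minimal length, the radius is the noise bound. Throughout, dissipativity is strict, storage functions are nonnegative, and the supply rate has a negative semidefinite output weight. First, if the radius tolerated by the quadratic test is small compared with the radius at which it stops certifying any finite gain, then no common storage function improves on it by more than a factor $\pi/2+o(1)$. The constant is sharp. Second, storage functions $F^{2/d}$, with $F$ a form of degree $d$, improve on it by at most a factor $5(d+2)$ in every dimension, and a factor of order $\sqrt d$ occurs. Third, for every order $n\ge2$ and every degree bound $\bar d$, we construct $n+1$ samples on which all degrees up to $\bar d$ lose a factor of order at least $n/\ln(n\bar d)$ against an explicit piecewise quadratic storage function.

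## I. Introduction

Over the last years, it has become possible to certify gains and passivity indices of an unknown linear time-invariant system from a single noisy trajectory. Koch, Berberich and Allgöwer [1] enclose the systems that explain the data in a norm-bounded uncertainty set and verify dissipativity by a linear matrix inequality (LMI). For data of minimal length, their LMI is necessary and sufficient for the existence of a common quadratic storage function. Longer data were treated without enclosure in [2], [3], and further noise models in [4]. These tests are exact, where they are exact, only within the class of common quadratic storage functions. For one linear system, quadratic storage functions suffice. For a set of systems they need not, and it is natural to ask how much is lost.

Related questions have been studied for stability. Megretski posed a problem on circulant matrices whose positive answer would have made the circle criterion tight up to a constant, and the answer is negative [5], [6]. A standard remedy for the conservatism of quadratic Lyapunov functions is to use forms of higher degree [7], [8]. Forms of degree $d$ approximate the joint spectral radius of two matrices within a factor $2^{1/d}$ [8], although no fixed degree suffices for all stable switched systems [9], [10]. The limitation of the latter results, for our purpose, is that they concern systems close to the stability boundary. They do not give the factor by which a degree underestimates the tolerable noise.

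In the present paper we bound this factor from both sides, in the setting of [1] with strict dissipativity, nonnegative storage functions and a negative semidefinite output weight. Well below its breakdown radius, the LMI is within a factor $\pi/2+o(1)$ of every common storage function (Theorem 5), and $\pi/2$ cannot be lowered (Theorem 9). At any radius, forms of degree $d$ gain at most a factor $O(d)$ (Theorem 7), and sometimes a factor of order $\sqrt d$ (Theorem 11). Coming within a constant factor of general storage functions on all data sets of order $n$ requires a degree exponential in $n$ (Theorem 12).

The Gaussian randomization behind Theorem 5 is in the tradition of the $\pi/2$ theorems of Nesterov [11] and of Ben-Tal and Nemirovski [12]; see also [13]. In [12], the constant compares two tests for quadratic stability. Here the test for a quadratic storage function is exact, and the constant measures the restriction to quadratic functions itself.

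## II. Problem setup

We consider
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad y_k=Cx_k+Du_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, where $A,B$ are unknown and $B_w,C,D$ are known. As in [1], $N$ samples are collected in matrices $X,X_+,U$, the matrix $Z=\binom XU$ has full row rank, and the unknown noise matrix satisfies $\|W\|\le r$ in the spectral norm. We write $\zeta=(x,u)$, and $|\cdot|$ is the Euclidean norm.

All results concern sets of matrices $\Theta=(A\;\;B)$ of the form
$$\Sigma_r=\{\Theta_0+L\Delta K:\ \|\Delta\|\le r\},\qquad \Theta_0=(A_0\;\;B_0),\tag{1}$$
where $\Delta$ is real, $L\neq0$, and $K$ has full column rank.

For $N=n+m$, the choice $K=Z^{-1}$, $\Theta_0=X_+K$, $L=B_w$ gives exactly the systems consistent with the data, and the radius $r$ is the noise bound. For $N>n+m$, a right inverse $K$ of $Z$ gives the superset used in [1, Sec. IV]. The exact consistent set for $N>n+m$ is also a matrix ellipsoid of the form (1), cf. [14], and $r$ then scales it about its center.

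The supply rate is
$$s(\zeta)=u^\top Ru+2y^\top Su+y^\top Qy,\qquad y=Cx+Du,$$
and we **assume $Q\preceq0$ throughout**. This covers passivity and the gain supply rate $s_\gamma=\gamma^2|u|^2-|y|^2$. On complex vectors, real quadratic forms are read as Hermitian forms.

**Definition 1.** A function $V:\mathbb R^n\to[0,\infty)$ is a *common storage function at radius $r$* if there is $\varepsilon>0$ with $V(\Theta\zeta)-V(x)\le s(\zeta)-\varepsilon|\zeta|^2$ for all $\Theta\in\Sigma_r$ and all $\zeta$. Equivalently,
$$V(\Theta_0\zeta+Lw)-V(x)\le s(\zeta)-\varepsilon|\zeta|^2\quad\text{whenever }|w|\le r|K\zeta|.\tag{2}$$
For even $d\ge2$, we say that $V$ has *degree $d$* if $V=F^{2/d}$ for a nonnegative form (homogeneous polynomial) $F$ of degree $d$. We denote by $r_\infty(s)$ the supremum of the radii that admit a common storage function, and by $r_d(s)$ the same supremum for degree $d$. The supremum of the empty set is $0$.

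Clearly $r_2\le r_d\le r_\infty$. By the S-lemma, $r_2(s)$ is the supremum of the radii at which the strict LMI of [1] is feasible. The root in $F^{2/d}$ matches the homogeneity of the supply rate. We do not require $F$ to be convex or a sum of squares.

Setting $u=0$ in (2) and using $Q\preceq0$ gives
$$V(A_0x+Lw)\le V(x)-\varepsilon|x|^2\quad\text{whenever }|w|\le r|K(x,0)|.\tag{3}$$
Hence $V(x)>0$ for $x\ne0$, and all systems in $\Sigma_r$ are Schur stable. We therefore assume that $A_0$ is Schur stable and define the *breakdown radius*
$$r^*=\frac1{\max_\theta\|G(e^{i\theta})\|},\qquad G(e^{i\theta})=K\begin{pmatrix}(e^{i\theta}I-A_0)^{-1}L\\0\end{pmatrix}.$$
It is the radius at which the LMI stops certifying any finite gain (Remark 8).

We use two standard facts. The first is the strict Kalman–Yakubovich–Popov lemma.

**Lemma 2** ([15]). *Let $\tilde A$ be Schur stable and let $q$ be a real quadratic form. Suppose that $q(x,v)>0$ for all real $\theta$ and all complex $x$ and $v\neq0$ with $e^{i\theta}x=\tilde Ax+\tilde Bv$. Then there is a real symmetric $P$ such that*
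$$(\tilde Ax+\tilde Bv)^\top P(\tilde Ax+\tilde Bv)-x^\top Px<q(x,v)$$
*for all real $(x,v)\ne0$.*

**Lemma 3.** *Let $V\ge0$ be continuous and homogeneous of degree two. Suppose that $V(A_0x+Lw)<V(x)$ whenever $x\neq0$ and $|w|\le r|K(x,0)|$. Then a multiple of $V$ is a common storage function at radius $r$ for $s_\gamma$, for all large $\gamma$.*

*Proof.* Scale $V$ so that the continuous function $\max_{\Theta\in\Sigma_r}V(\Theta\zeta)-V(x)+|y|^2$ is negative for $|\zeta|=1$, $u=0$. It is then negative on the part of the unit sphere where $|u|$ is small. On the rest of the sphere it is below $\gamma^2|u|^2$ for large $\gamma$. Compactness and homogeneity give (2). ∎

## III. General storage functions

In this section we compare the LMI with all common storage functions, without any regularity assumption. The constant comes from the following inequality.

**Lemma 4.** *Centered, jointly Gaussian vectors $p,z$ satisfy*
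$$\mathbb E\,|p||z|\ge\tfrac2\pi\big(\mathbb E|p|^2\;\mathbb E|z|^2\big)^{1/2}.$$

*Proof.* For standard normal scalars with correlation $t$, the left side is $\frac2\pi(\sqrt{1-t^2}+t\arcsin t)\ge\frac2\pi$. In general, let $a$ and $b$ be the vectors of standard deviations of the coordinates of $p$ and $z$. We may assume $a,b\neq0$. By the Cauchy–Schwarz inequality, $|a||p|\ge\sum_ia_i|p_i|$ and $|b||z|\ge\sum_jb_j|z_j|$. Hence $|a||b|\,\mathbb E|p||z|\ge\frac2\pi\sum_{i,j}a_i^2b_j^2=\frac2\pi|a|^2|b|^2$. ∎

**Theorem 5.** *For every family (1) and every supply rate with $Q\preceq0$ and $r_\infty(s)>0$,*
$$\frac1{r_2(s)}\le\frac\pi2\cdot\frac1{r_\infty(s)}+\frac{14}{r^*}.\tag{4}$$
*In particular, if $r_2(s)<r^*/14$, then*
$$r_\infty(s)\le\frac\pi2\cdot\frac{r_2(s)}{1-14\,r_2(s)/r^*}.$$

*Proof.* Let $V$ satisfy (2) at a radius $r_0>0$. Put $g=1/r^*$ and define $\rho,c,r_1$ by
$$\frac1\rho=\frac1{r_0}+5g,\qquad c=\rho\Big(\frac2\pi-\frac{\rho g}{1-\rho g}\Big),\qquad\frac1{r_1}=\frac1c+g.$$
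Since $\rho g\le1/5$, we have $c>0$ and
$$\frac1c=\frac{\pi}{2\rho}+\frac{\pi^2}4\cdot\frac{g}{1-(1+\pi/2)\rho g}\le\frac\pi{2r_0}+13g.$$
It thus suffices to find a quadratic common storage function at every radius $r<r_1$.

i) *Periodic trajectories.* Fix a period $T$, and write $\langle a,b\rangle=\frac1T\sum_{k=0}^{T-1}a_k^\top b_k$, with norm $\|\cdot\|$. Each $T$-periodic pair $(u,w)$ determines a unique $T$-periodic solution of $x_{k+1}=\Theta_0\zeta_k+Lw_k$. The signal $z_k=K\zeta_k$ splits as $z=z^u+Gw$, where $z^u$ is the response to $u$. By Parseval's identity, $\|Gw\|\le g\|w\|$. Let
$$J(u,w)=\frac1T\sum_{k=0}^{T-1}\big(s(\zeta_k)-\varepsilon|\zeta_k|^2\big).$$
Since $Q\preceq0$, we have $J(0,w)\le0$, so $J$ is concave in $w$. Its gradient $p$ with respect to $w$ depends linearly on $(u,w)$, and this dependence commutes with time shifts.

Given $(u,w)$, consider the equation
$$w'_k=-\rho\,\big|(z^u+Gw')_k\big|\,\frac{p_k}{|p_k|},$$
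with $w'_k=0$ where $p_k=0$. Its right side is a contraction in $w'$ with constant $\rho g$. It therefore has a periodic solution, and $\|w'\|\le\rho\|z^u\|/(1-\rho g)$.

As $\rho\le r_0$, inequality (2) applies at each step of the trajectory generated by $(u,w')$. Summing over one period gives $J(u,w')\ge0$. Concavity gives $J(u,w')\le J(u,w)+\langle p,w'-w\rangle$. Together,
$$J(u,w)\ge\frac\rho T\sum_{k=0}^{T-1}|p_k||z^u_k|-\frac{\rho^2g}{1-\rho g}\|p\|\|z^u\|-\|p\|\|w\|.\tag{5}$$

ii) *Randomization.* Call a complex pair $(\hat\zeta,\hat w)$ a *mode* with frequency $\theta$ if $e^{i\theta}\hat x=\Theta_0\hat\zeta+L\hat w$. Take finitely many modes with frequencies $\theta_j\in2\pi\mathbb Q$, and independent circular complex Gaussian variables $\chi_j$ with $\mathbb E|\chi_j|^2=2$. Then
$$(\zeta_k,w_k)=\operatorname{Re}\sum_j\chi_je^{i\theta_jk}(\hat\zeta_j,\hat w_j)$$
is a periodic, stationary Gaussian trajectory. The expectation of any real quadratic form in $(\zeta_k,w_k)$ is the sum of its values on the modes.

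For a stationary signal write $[a]^2=\mathbb E\|a\|^2=\mathbb E|a_k|^2$. Take expectations in (5), using Lemma 4 on the first term and the Cauchy–Schwarz inequality on the others. This gives
$$\mathbb EJ\ge[p]\big(c[z^u]-[w]\big).$$
If $[w]\le r_1[z]$, then $[w]\le r_1([z^u]+g[w])$, which means $[w]\le c[z^u]$. We have shown that
$$\sum_j|\hat w_j|^2\le r_1^2\sum_j|K\hat\zeta_j|^2\quad\Longrightarrow\quad\sum_js(\hat\zeta_j)\ge\varepsilon\sum_j|\hat\zeta_j|^2.\tag{6}$$

iii) *The multiplier.* Fix $r<r_1$. Let $\mathcal K\subset\mathbb R^2$ be the compact set of points
$$\big(s(\hat\zeta),\ |\hat w|^2-r^2|K\hat\zeta|^2\big),$$
taken over all modes of arbitrary frequency with $|\hat u|^2+|\hat w|^2=1$. A point of its convex hull is a sum of such expressions over finitely many rescaled modes, not all zero.

Suppose that the second coordinate of this point is nonpositive. Then not all $\hat\zeta_j$ vanish. As $K$ is injective, the premise of (6) holds strictly. It therefore persists when the $\theta_j$ are moved to nearby points of $2\pi\mathbb Q$ with $\hat u_j,\hat w_j$ fixed. Passing to the limit in (6) shows that the first coordinate is positive.

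Thus the convex hull of $\mathcal K$ misses $(-\infty,0]^2$, and some linear functional with nonnegative coefficients is positive on $\mathcal K$. By compactness, both coefficients can be taken positive. Hence there is $\tau>0$ such that
$$q(\zeta,w)=s(\zeta)+\tau\big(|w|^2-r^2|K\zeta|^2\big)$$
is positive on all nonzero modes. Lemma 2 with $v=(u,w)$ yields a matrix $P$. Setting $v=0$ gives $A_0^\top PA_0\prec P$, so $P\succ0$. Since $q\le s$ for $|w|\le r|K\zeta|$, the function $x^\top Px$ satisfies (2) at radius $r$, with some positive margin. ∎

**Remark 6.** Both $r_2(s)$ and $r^*$ can be computed by LMIs and bisection. Whenever $r_2(s)<r^*/14$, Theorem 5 thus certifies from the data how much any common storage function could gain. The first term in (4) is sharp by Theorem 9, and Lemma 10 shows that the second cannot be omitted.

## IV. Storage functions of bounded degree

Theorem 5 leaves room for large improvements only beyond the breakdown radius. We now show that the degree limits how far beyond it one can go, independently of the dimension.

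**Theorem 7.** *For every family (1), every supply rate with $Q\preceq0$, and every even $d\ge2$,*
$$r_d(s)\le\cot\Big(\frac\pi{d+2}\Big)\,r^*\qquad\text{and}\qquad r_d(s)\le5(d+2)\,r_2(s).$$

*Proof.* Let $F^{2/d}$ be a common storage function at radius $r$, and suppose that $t=r/r^*>\cot\frac\pi{d+2}\ge1$. Choose $\theta$ and a complex unit vector $\hat w$ with $|G(e^{i\theta})\hat w|=1/r^*$. Put $\hat x=(e^{i\theta}I-A_0)^{-1}L\hat w$ and
$$x(\varphi)=\operatorname{Re}(e^{i\varphi}\hat x),\qquad w(\varphi)=\operatorname{Re}(e^{i\varphi}\hat w).$$
Then $x(\varphi+\theta)=A_0x(\varphi)+Lw(\varphi)$.

For any complex vector $a$ we have $2|\operatorname{Re}(e^{i\varphi}a)|^2=|a|^2+\operatorname{Re}(e^{2i\varphi}a^\top a)$. Therefore
$$r^2|K(x(\varphi),0)|^2-|w(\varphi)|^2=\tfrac12\big(t^2-1-b\cos(2\varphi-\psi)\big)\tag{7}$$
for some $\psi$ and some $0\le b\le t^2+1$. Modulo $\pi$, the set on which (7) is nonpositive lies in an arc of length
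$$\arccos\frac{t^2-1}{t^2+1}=2\operatorname{arccot}t<\frac{2\pi}{d+2}.$$

Since $d$ is even, a grid $\varphi_j=\varphi_0+2\pi j/(d+2)$, $j=0,\dots,d+1$, is invariant under a shift by $\pi$. We can thus choose $\varphi_0$ so that (7) is positive at all grid points. There $x(\varphi_j)\ne0$, and (3) gives
$$F(x(\varphi_j+\theta))<F(x(\varphi_j))\quad\text{for all }j.$$
But $F(x(\varphi))$ is a trigonometric polynomial of degree at most $d$, so its sum over $d+2$ equidistant points does not depend on their offset. This contradiction proves the first inequality.

For the second, we may assume $r_d>0$. Multiplying (4) by $r_d\le r_\infty$ gives
$$\frac{r_d}{r_2}\le\frac\pi2+14\cot\frac\pi{d+2}\le\frac\pi2+\frac{14}\pi(d+2)\le5(d+2).\qquad∎$$

**Remark 8.** For $d=2$, the first inequality reads $r_2(s)\le r^*$. Conversely, for $r<r^*$, Lemma 2 with $q=|w|^2-r^2|K(x,0)|^2$ and Lemma 3 give $r_2(s_\gamma)\ge r$ for large $\gamma$. Hence $r^*=\sup_\gamma r_2(s_\gamma)$. By Theorem 7, quartic forms extend the range of radii with a finite gain bound by at most a factor $\sqrt3$, and sextic forms by at most $1+\sqrt2$.

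## V. Examples

We give two families of examples. The first shows that the constant $\pi/2$ is sharp, and the second concerns the degree. Both use one trajectory of minimal length $N=n+m$, so that $\Sigma_r$ is exactly the consistent set for the noise bound $r$. The noise realization that generates the data is zero. We write $x^{(i)}$ for the coordinates of $x$ and $e_i$ for the unit vectors.

### A. Example 1

**Theorem 9.** *For every $t<\pi/2$ and $\eta>0$, there are data with $n=m=2$, $N=4$ and a supply rate with $Q=0$ such that $0<r_2(s)\le\eta r^*$ and $r_\infty(s)\ge t\,r_2(s)$.*

*Proof.* Choose $t'>\max\{t,0\}$ and an integer $\ell$ with
$$t'c_\ell<1,\qquad c_\ell=\frac1{\ell\sin(\pi/(2\ell))}.$$
This is possible because $c_\ell\to2/\pi$. Let $\Omega$ be the rotation by $\pi/(2\ell)$, let $b=\Omega e_2$, and let $0<\delta\le1/5$. Consider
$$x_{k+1}=u_k+bw_k,\qquad y_k=-\Omega x_k,\qquad s=(2+\delta)|u|^2+2u^\top y.$$
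Start at $x_0=e_1$ and apply the inputs $0,\ e_2/\delta,\ 0,\ e_1/\delta$. The columns of $Z$ are $(e_1,0)$, $(0,e_2/\delta)$, $(e_2/\delta,0)$ and $(0,e_1/\delta)$. Hence
$$|K\zeta|^2=|x^{(1)}|^2+\delta^2\big(|x^{(2)}|^2+|u|^2\big),$$
and in particular $r^*\ge1$.

i) *Quadratic storage functions.* Let $r=\delta+2\delta^2$. For each of the two states $x=(1,\pm1)/\sqrt2$, put $w=rx^{(2)}$ and $u=\Omega(x-we_2)$. Then $|w|\le r|K\zeta|$, the next state is $\Omega x$, and
$$s=\delta-r+r^2-\delta(r-r^2/2)\le0.$$
So (2) would give $V(\Omega x)<V(x)$ at both states. They form an orthonormal basis, and a quadratic form has the same sum over every orthonormal basis. Hence $r_2(s)\le\delta+2\delta^2$.

ii) *A non-quadratic storage function.* Let $r=t'\delta$, $f(x)=2|x^{(1)}x^{(2)}|$ and
$$V(x)=|x|^2+rV_1(x),\qquad V_1(x)=\sum_{j=0}^{\ell-1}\Big(1-\frac{j+1}\ell\Big)f(\Omega^jx).$$
If $x$ has polar angle $\varphi$, then
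$$f(x)+V_1(\Omega x)-V_1(x)=\frac{|x|^2}\ell\sum_{j=0}^{\ell-1}\Big|\sin\Big(2\varphi+\frac{j\pi}\ell\Big)\Big|\le c_\ell|x|^2.$$
Indeed, the sum has period $\pi/\ell$ in $2\varphi$, and it equals $\cos(2\varphi-\frac\pi{2\ell})/\sin\frac\pi{2\ell}$ for $0\le2\varphi\le\pi/\ell$.

Put $v=u-\Omega x$, so that $s=|v|^2+(1+\delta)|u|^2-|x|^2$. For $|w|\le r|K\zeta|$ we have, with constants independent of $\delta$,
$$
\begin{aligned}
|w|&\le r|x^{(1)}|+O(\delta^2|\zeta|),& b^\top u&=x^{(2)}+O(|v|),\\
V_1(u+bw)&=V_1(\Omega x)+O(|v||\zeta|+\delta|\zeta|^2),&|u|^2&=|x|^2+O(|v||\zeta|).
\end{aligned}
$$
Consequently,
$$V(u+bw)-V(x)-s\le-|v|^2-\delta(1-t'c_\ell)|x|^2+O\big(\delta|v||\zeta|+\delta^2|\zeta|^2\big).$$
Since $|\zeta|\le2|x|+|v|$, the error term is at most $\frac12|v|^2+O(\delta^2|x|^2)$ for small $\delta$. So (2) holds for small $\delta$, and $r_\infty(s)\ge t'\delta$. Theorem 5 gives $r_2(s)>0$, and taking $\delta$ small proves the claim. ∎

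### B. Example 2

Let $n\ge2$, $0<\mu\le n^{-3}$, $\lambda=e^{-\mu}$ and $\alpha\ge n/\mu$. Put
$$\sigma_\pm(x)=\tfrac12\big(x^{(n-1)}\pm x^{(n)}\big),\qquad h=\frac\pi{2n-1}\le\frac{2.1}n.$$
We consider the lightly damped delay line with one input
$$x^+=\lambda\big(-\sigma_+(x)+u+w,\ x^{(1)},\dots,x^{(n-1)}\big),\qquad y=x^{(1)}.\tag{8}$$
The experiment is a step. Let $\xi_{-n}=\alpha-2$, let $\xi_k=\alpha$ for $-n<k\le1$, and let $\xi_k=0$ for $2\le k\le n$. The data $\mathcal D(n,\mu,\alpha)$ are the $N=n+1$ samples of the trajectory
$$x_k=\lambda^k(\xi_{k-1},\dots,\xi_{k-n}),\qquad u_k=\lambda^k\xi_k+\sigma_+(x_k).$$
These data essentially leave open only how the feedback is split between the last two cells. This acts like an uncertain delay, for which the maximum norm is the classical Lyapunov function.

**Lemma 10.** *For the data $\mathcal D(n,\mu,\alpha)$, the matrix $Z$ is invertible and*
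$$\max\Big\{|\sigma_-(x)|,\frac{|x|_\infty}{n\alpha}\Big\}\le|K(x,0)|\le2|\sigma_-(x)|+\frac{2n}\alpha|x|_\infty.\tag{9}$$
*Moreover, $r^*\le6/n$, and $r_\infty(s)\le2$ for every supply rate with $Q\preceq0$. For large $\gamma$, a multiple of $|x|_\infty^2$ is a common storage function for $s_\gamma$ at radius $1/2$.*

*Proof.* Use the coordinates $v_0=u-\sigma_+(x)$ and $v_i=x^{(i)}$ for $\zeta$. Sample $k$ then reads $\lambda^k(\xi_k,\dots,\xi_{k-n})$. The equation $v=\sum_{k=0}^ng_k(\xi_k,\dots,\xi_{k-n})$ has the unique solution
$$g_0=\sigma_-(x),\qquad g_1=\frac{v_0}\alpha-g_0,\qquad g_{i+1}=\frac{v_i-v_{i-1}}\alpha\quad(1\le i<n).$$
So $Z$ is invertible, and $K\zeta$ has the entries $\lambda^{-k}g_k$. Since $\lambda^{-n}\le e^{1/4}<1.3$, we get $|g|\le|K\zeta|\le1.3|g|$. For $u=0$ we have $|v_0|\le|x|_\infty$, and hence $|g|\le\sqrt2|\sigma_-|+2\sqrt n|x|_\infty/\alpha$. Also $|v_i|\le\alpha\sqrt{n+1}\,|g|\le n\alpha|g|$. This proves (9).

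At radius $1/2$ and for $u=0$, (9) gives
$$|-\sigma_+(x)+w|\le\max\big\{|x^{(n-1)}|,|x^{(n)}|\big\}+\frac n\alpha|x|_\infty.\tag{10}$$
Thus $|x^+|_\infty\le e^{-\mu}(1+\mu)|x|_\infty$, and Lemma 3 applies. At radius $2$, the feedback $w=2\sigma_-(x)$ is admissible. The resulting matrix has a determinant of modulus $\frac32\lambda^n>1$, which excludes (3).

Finally, the first entry of $G$ is the transfer function from $w$ to $\sigma_-$. At $\theta=2h$, with $\omega=\mu/2+ih$, it equals
$$\frac{e^{2\omega}-1}{2e^{2n\omega}+e^{2\omega}+1}=\frac{\sinh\omega}{\cosh\omega-e^{(n-1/2)\mu}}.$$
On the right, the numerator has modulus at least $\sin h\ge1/n$. The denominator has modulus at most $|\omega|^2+e^{n\mu}-1\le6/n^2$. Hence $r^*\le6/n$. ∎

If the damping is not too small, forms of moderate degree can imitate the maximum norm.

**Theorem 11.** *For every even $d\ge8$, there are data with $m=1$, $N=n+1$ and a gain $\gamma$ such that*
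$$r_d(s_\gamma)\ge\frac{\sqrt d}{26}\,r^*\ge\frac{\sqrt d}{26}\,r_2(s_\gamma).$$

*Proof.* Take $n=\lfloor\sqrt{d/2}\rfloor$, $\mu=n^{-3}$, $\beta=2^{1/(n-1)}$ and
$$F(x)=\sum_{i=1}^{n-1}\beta^i(x^{(i)})^d+\beta(x^{(n)})^d.$$
If the last term of (10) is omitted, then $(-\sigma_++w)^d\le(x^{(n-1)})^d+(x^{(n)})^d$. Since $\beta^n=2\beta$, this gives $F(x^+)\le\lambda^d\beta F(x)$ for $u=0$. Here $\lambda^d\beta<1$, because $d\mu\ge2/n>\ln2/(n-1)$.

By compactness, $F$ still decreases strictly under (10) if $\alpha$ is large. Lemma 3 then gives $r_d(s_\gamma)\ge1/2$ for large $\gamma$. The claim follows from $r^*\le6/n$, $n\ge\frac23\sqrt{d/2}$ and Remark 8. ∎

For smaller damping the situation changes. The consistent systems can then steer certain states into each other almost without loss. This forces the storage function to have nearly a kink, which a polynomial of limited degree cannot reproduce.

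**Theorem 12.** *Let $n,\bar d\ge2$, $\mu=(3n\bar d)^{-3}$ and $\alpha=n/\mu$. For the data $\mathcal D(n,\mu,\alpha)$, we have $r_\infty(s_\gamma)\ge1/2$ for all large $\gamma$, whereas*
$$r_d(s)\le1200\,\frac{\ln(n\bar d)}n$$
*for every even $d\le\bar d$ and every supply rate with $Q\preceq0$.*

*Proof.* The first claim is part of Lemma 10. Let $\kappa$ be the least odd integer with $\kappa\ge25\ln(n\bar d)$. Then $\kappa\le27\ln(n\bar d)$, and
$$\eta:=(3/4)^\kappa\le(n\bar d)^{-7}\le\frac1{2n\alpha}.\tag{11}$$
It suffices to prove $r_d(s)\le20\kappa h$. If $\kappa h>1/10$, this follows from $r_\infty\le2$. We therefore assume $\kappa h\le1/10$.

i) *A smoothed square wave.* Let $\Psi(\varphi)=\int_0^\varphi\cos^\kappa t\,dt$. This function is 1-Lipschitz and satisfies $\Psi(\varphi+\pi)=-\Psi(\varphi)$. Its maximal modulus is
$$\Psi(\pi/2)\ge\int_0^{\pi/2}\cos^\kappa t\,\sin t\,dt=\frac1{\kappa+1}\ge6h.$$
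Put $\Gamma(\varphi)=\max\{|\cos\varphi|,3/4\}^\kappa$. For $|t|\le2h$,
$$|\Psi''(\varphi+t)|\le\tfrac43\kappa\,\Gamma(\varphi+t)\le\tfrac43\kappa\,(1+8h/3)^\kappa\,\Gamma(\varphi)\le2\kappa\Gamma(\varphi).$$
By Taylor's theorem and $|\Psi'|\le\Gamma$,
$$\big|\Psi(\varphi\pm h+t)-\Psi(\varphi)\mp h\Psi'(\varphi)\big|\le5\kappa h^2\Gamma(\varphi)\qquad\text{for }|t|\le h^2.\tag{12}$$

ii) *Admissible trajectories.* Let $0\le a\le1/2$, and let $p_k\in[-\pi/2,\pi/2]$ satisfy $|p_{k+1}-p_k|\le h^2/n$. Define
$$\nu_k=\Psi(2hk)+a\Psi(2hk-p_k),\qquad\tilde x_k=(\nu_{k-1},\dots,\nu_{k-n}),\qquad\tilde w_k=\nu_k+\sigma_+(\tilde x_k).$$
Then $(\lambda^k\tilde x_k,\lambda^k\tilde w_k)$ solves (8) with $u=0$. We claim that
$$|\tilde w_k|\le20\kappa h\,|K(\tilde x_k,0)|.\tag{13}$$

Fix $k$ and write
$$\varphi=2hk,\qquad\psi=\varphi-p_k,\qquad b=\Psi'(\varphi)+a\Psi'(\psi),\qquad M=\Gamma(\varphi)+a\Gamma(\psi).$$
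We have $2h(n-1)=\pi-h$ and $2hn=\pi+h$, and $p$ changes by at most $h^2$ in $n$ steps. By (12), the numbers $-\nu_{k-n+1}$ and $-\nu_{k-n}$ therefore differ from $\nu_k+hb$ and $\nu_k-hb$, respectively, by at most $5\kappa h^2M$. Since $5\kappa h\le1/2$,
$$|\tilde w_k|\le5\kappa h^2M,\qquad h|b|\le|\sigma_-(\tilde x_k)|+\tfrac12hM.\tag{14}$$

If $\cos\varphi$ and $\cos\psi$ have opposite signs, then one of them has modulus at most $1/\sqrt2<3/4$, because $|\varphi-\psi|\le\pi/2$. In all cases, therefore, $|\Psi'(\varphi)|+a|\Psi'(\psi)|\le|b|+2\eta$, and so $M\le|b|+4\eta$. Inserting this into (14) gives $hM\le2|\sigma_-(\tilde x_k)|+8h\eta$ and
$$|\tilde w_k|\le10\kappa h\big(|\sigma_-(\tilde x_k)|+4h\eta\big).$$

One of the phases $2h(k-1),\dots,2h(k-n)$ lies within $h$ of $\pi/2$ modulo $\pi$. Hence $|\tilde x_k|_\infty\ge\frac12\Psi(\pi/2)-h\ge2h$. By (9) and (11), both $|\sigma_-(\tilde x_k)|$ and $4h\eta$ are at most $|K(\tilde x_k,0)|$. This proves (13).

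iii) *Steering.* Let $x^\circ$ and $x^\bullet$ have the coordinates $\Psi(-2hi)$ and $\Psi(-2hi-\pi/2)$, $i=1,\dots,n$. Let $T=n(2n-1)^2\le4n^3$. Then $2hT\in2\pi\mathbb Z$ and $(T-n)h^2/n\ge\pi/2$.

We can thus let $p_k$ move from $0$ to $\pm\pi/2$, or back, while keeping it constant for $k\le0$ and for $k\ge T-n$. Note that $\Psi(\varphi+\pi/2)=-\Psi(\varphi-\pi/2)$. Hence, for every $a\in[-1/2,1/2]$, each of the two states
$$x^\circ+ax^\bullet\qquad\text{and}\qquad(1+|a|)x^\circ$$
can be steered to $\lambda^T$ times the other, along a trajectory that is admissible at radius $20\kappa h$.

iv) *The kink.* Suppose that $F^{2/d}$ is a common storage function at radius $20\kappa h$, with $d\le\bar d$. By (3), $F$ decreases along these trajectories and $F(x^\circ)>0$. The polynomial $f(a)=F(x^\circ+ax^\bullet)/F(x^\circ)$ has degree at most $d$ and satisfies
$$e^{-\mu Td}\le\frac{f(a)}{(1+|a|)^d}\le e^{\mu Td}\qquad\text{for }|a|\le\tfrac12.$$
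Since $\mu Td\le4/(27d^2)$, it follows that
$$\big|f(a)-(1+|a|)^d\big|\le e\,(e^{\mu Td}-1)\le\frac4{9d^2}\qquad\text{for }|a|\le\frac1d.$$

Markov's inequality states that, on an interval of length $l$, the derivative of a polynomial of degree at most $d$ is bounded by $2d^2/l$ times the maximal modulus of the polynomial. Apply it to $f(a)-(1+a)^d$ on $[0,1/d]$ and to $f(a)-(1-a)^d$ on $[-1/d,0]$. We obtain
$$|f'(0)-d|\le\tfrac89d\qquad\text{and}\qquad|f'(0)+d|\le\tfrac89d,$$
which is impossible. ∎

**Remark 13.** Suppose that the degrees up to $\bar d$ come within a factor $\Lambda$ of $r_\infty$ for all data sets of order $n$ and all gain supply rates. Theorem 12 then forces
$$\bar d\ge\frac1n\exp\Big(\frac n{2400\,\Lambda}\Big).$$
The obstruction is the nonexistence of the form, so it does not depend on how one searches for it.

**Remark 14.** Theorems 9, 11 and 12 also hold with $B_w=I$, the choice made in the examples of [1]. Complete the column $B_w$ to an invertible matrix by appending small orthogonal columns. This enlarges $\Sigma_r$, so all upper bounds on radii remain valid, and $r^*\ge1$ still holds in Example 1. The storage functions constructed above are continuous and homogeneous, so they still satisfy (2) if the new columns are small enough. A change of state coordinates then turns the completed matrix into the identity.

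## VI. Conclusion and Outlook

We have quantified how far the test of [1] can be improved by a non-quadratic common storage function, for strict dissipativity with $Q\preceq0$. Far below the breakdown radius, the largest possible factor is asymptotically $\pi/2$. Beyond that radius larger gains exist, but forms of degree $d$ gain at most a factor $O(d)$, and in the worst case they need a degree exponential in $n$ to come within a constant factor of general storage functions.

One gap remains. The largest improvement by degree $d$ lies between the orders $\sqrt d$ and $d$, and we have not determined the exponent. The constants $14$, $26$ and $1200$ are not optimized. Our results do not cover storage functions that depend on the unknown system, or supply rates with $Q\not\preceq0$.
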